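\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\St}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\conv}{conv}
\allowdisplaybreaks

\title{The Sample Complexity of Distributionally Robust\\ Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust constrained RL (DRC-RL) seeks a policy that maximizes a worst-case reward subject to $m$ worst-case constraints. We ask how many simulator samples this takes with $S$ states, $A$ actions and effective horizon $H$. For $\chi^2$ balls of radius $\beta$, and for every $\phi$-divergence set contained in them, we show that $\widetilde O(mSAH^3(1+\beta H)/\varepsilon^2)$ samples suffice to compete with the best history-dependent policy. We then prove that this rate is minimax optimal for $\chi^2$ balls, up to logarithms and a factor $m^{o(1)}$, for all $m$ between a constant and $\min\{1,\beta\}H/10$. Thus the cost of robust constraints is essentially linear in their number, although the constraints are known and share one transition kernel. The hard instances use the adversary to check a locally decodable code. Finally, we show that this growth eventually stops: with larger powers of $H$, $1+\beta$ and $1/\varepsilon$, the dependence on $m$ becomes polylogarithmic.
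\end{abstract}

\section{Introduction}

A policy trained in a simulator often has to respect safety or budget requirements in an environment that differs from the simulator. Distributionally robust constrained RL (DRC-RL) models this by evaluating the reward and each constraint in its own worst case over an uncertainty set \citep{russel,wang22,zhang}.

Each half of the problem is well understood statistically. With a generative model, a constrained MDP with one constraint needs $\widetilde\Theta(SAH^3/\varepsilon^2)$ samples, as an ordinary MDP does \citep{vaswani}. A robust MDP with a $\chi^2$ ball of constant radius needs $\widetilde\Theta(SAH^4/\varepsilon^2)$ \citep{shi}. Much less is known about the combination. \citet{zhang} asked for end-to-end guarantees and obtained one for R-contamination sets with a fail state. They also showed that the usual greedy Bellman operators do not extend to general sets. Later sample bounds either use an oracle to optimize over Markov policies \citep{ghosh}, or compete only with policies that meet the constraint on every trajectory \citep{ganguly}. Both benchmarks can be strictly worse than the optimum. To our knowledge, no minimax rate is known for DRC-RL, and it is open whether constraints make robust RL harder to learn.

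We show that they do, and by how much. For $\chi^2$ balls of radius $\beta$, with $m_0\le m\le\min\{1,\beta\}H/10$ constraints and $S\gtrsim m^2$ states, the minimax number of samples $N^\star$ satisfies
\[
 m^{1-o(1)}\,\frac{SA\,\beta H^4}{\varepsilon^2}\ \le\ N^\star\ \le\ \widetilde O\Big(m\,\frac{SA\,\beta H^4}{\varepsilon^2}\Big).
\]
Our contributions are as follows.
\begin{itemize}
\item Section~\ref{sec:upper} gives an algorithm that learns the whole robust Pareto frontier, with policies attaining it, from $\widetilde O(mSAH^3(1+\beta H)/\varepsilon^2)$ samples. It covers $\chi^2$ balls, CVaR sets and likelihood-ratio bands, and needs neither a fail state nor Slater's condition. With a fail state it also covers total variation balls.
\item Section~\ref{sec:lower} proves the lower bound. It holds against adaptive sampling, for a single known threshold vector, and for a single best-response problem in the Lagrangian framework of \citet{zhang}.
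\item Section~\ref{sec:many} shows that $SA\cdot\mathrm{poly}(H,1+\beta,1/\varepsilon,\log(mSA))$ samples suffice for every $m$. Hence the linear lower bound cannot extend to arbitrarily large $m$.
\end{itemize}

\textbf{Notation.} $\Delta(X)$ is the set of distributions on $X$, and $\Delta_d$ is the simplex in $\R^d$. We write $\E_p$, $\Var_p$ and $\sd_p$ for the mean, variance and standard deviation under $p$. Vector inequalities, the positive part $(\cdot)_+$, the product $\circ$ and addition of scalars are coordinatewise. The symbols $O$ and $\lesssim$ hide universal constants, and $\widetilde O$ also hides logarithms.

\section{Preliminaries and Problem Formulation}

\paragraph{Robust Markov Decision Process.} Let $\St$ and $\Ac$ be finite sets of $S$ states and $A$ actions. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The initial distribution $\mu$ is known. The nominal kernel $P$ is unknown, and one sample is a draw from $P_{s,a}$ at a pair $(s,a)$ chosen by the learner.

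The uncertainty set is $(s,a)$-rectangular \citep{iyengar}. Fix a closed interval $I\subseteq[0,\infty)$ containing $1$ and a continuous convex $\phi:I\to[0,\infty)$ with $\phi(1)=0$. A density $\ell\in I^\St$ is \emph{admissible} for $p\in\Delta(\St)$ if $\E_p\ell=1$ and $\E_p\phi(\ell)\le1$, so the radius is absorbed into $\phi$. Put
\[
 \mathcal U(p)=\{p\circ\ell:\ell\text{ admissible for }p\},\qquad \rho_p(v)=\min_{Q\in\mathcal U(p)}\E_Qv .
\]

\begin{assumption}\label{as:beta}
There is a known $\beta\ge0$ such that $\Var_p(\ell)\le\beta$ for every $p$ and every $\ell$ admissible for $p$.
\end{assumption}

The $\chi^2$ ball of radius $\beta$ has $I=[0,\infty)$ and $\phi(\ell)=(\ell-1)^2/\beta$. CVaR sets and likelihood-ratio bands have $\phi=0$ and $I\subseteq[0,1+\beta]$. KL balls do not satisfy the assumption.

\paragraph{Distributionally Robust Constrained RL.} There are $d=m+1\ge2$ known functions $g_0,\dots,g_m:\St\times\Ac\to[0,1]$, where $g_0$ is the reward. Policies may be randomized and history-dependent. At each step an adversary sees the states and actions so far, and picks the law of the next state from $\mathcal U(P_{s_t,a_t})$. Let $V_i^\pi(s)$ be the infimum over adversaries of $\E\sum_t\gamma^tg_i(s_t,a_t)$ from $s_0=s$, and let $V_i^\pi(\mu)=\E_\mu V_i^\pi$. By rectangularity, the continuation values after a history $h$ ending in $s$ satisfy
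\begin{equation}\label{eq:rec}
 V_i^\pi(h)=\sum_a\pi(a\mid h)\big[g_i(s,a)+\gamma\rho_{P_{s,a}}\big(V_i^\pi(h,a,\cdot)\big)\big].
\end{equation}
The same recursion holds for finite-horizon values. Given thresholds $\tau$, the DRC-RL problem is
\begin{equation}\label{eq:drc}
 \mathrm{OPT}=\sup_\pi V_0^\pi(\mu)\quad\text{s.t.}\quad V_i^\pi(\mu)\ge\tau_i,\quad 1\le i\le m .
\end{equation}
We assume it is feasible. A policy is \emph{$\varepsilon$-optimal} if $V_0^\pi(\mu)\ge\mathrm{OPT}-\varepsilon$ and $V_i^\pi(\mu)\ge\tau_i-\varepsilon$ for all $i\ge1$.

\citet{zhang} optimize over mixtures of stationary deterministic policies, and value a mixture by averaging the robust values of its components. Our value of such a mixture is at least this average. The benchmark \eqref{eq:drc} is therefore at least as strong as theirs.

\section{Learning DRC-RL with Divergence-Based Uncertainty Sets}\label{sec:upper}

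Section~\ref{sec:op} introduces a Bellman operator on sets of value vectors, and Section~\ref{sec:alg} estimates it from samples. Proofs are in Appendix~\ref{app:upper}. Let $\xi=\varepsilon/C_0$ for a sufficiently large universal $C_0\ge64$, and set
\[
 \eta=\frac\xi H,\qquad c=\frac{\xi}{H^2(1+\beta H)},\qquad \kappa^2=c\eta,\qquad L=1+\frac{\beta H}\eta,\qquad \Phi=\frac{LH}\eta,\qquad T=\Big\lceil H\log\frac H\xi\Big\rceil .
\]

\subsection{A Set-Valued Operator with a Variance Penalty}\label{sec:op}

We first bound the densities and the dual variables. Let $I'=\{\ell\in I:\ell\le L,\ \phi(\ell)\le\Phi\}$, a compact interval containing $1$. Define $\rho'$ as $\rho$ with $I'$ in place of $I$, and put
\[
 \psi_{y,\nu}(x)=\min_{\ell\in I'}\{\ell x+y(1-\ell)+\nu(\phi(\ell)-1)\}.
\]

\begin{lemma}\label{lem:dual}
For all $p\in\Delta(\St)$, $v\in[0,H]^\St$ and $\ell\in(I')^\St$, we have $\rho_p(v)\le\rho'_p(v)\le\rho_p(v)+4\eta$ and
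\begin{equation}\label{eq:dual}
 \max_{y,\nu\in[0,H]}\E_p\psi_{y,\nu}(v)=\rho'_p(v)\le\E_p[\ell v]+H(1-\E_p\ell)_++H(\E_p\phi(\ell)-1)_+ .
\end{equation}
\end{lemma}

By \eqref{eq:rec}, replacing $I$ by $I'$ changes every robust value by at most $4\xi$. For both of our upper bounds we therefore take $I=I'$ and $\rho=\rho'$.

A \emph{family} $K$ assigns to each state a nonempty compact convex set $K(s)\subseteq[0,H]^d$. It is \emph{solid} if $0\le u'\le u\in K(s)$ implies $u'\in K(s)$. A \emph{selection} of $K$ is a map $w$ with $w(s)\in K(s)$; its coordinates $w_i$ are functions on $\St$. Write $K\preceq K'+e$ if for every $s$ and $u\in K(s)$ there is $u'\in K'(s)$ with $u\le u'+e$. By separation, this is equivalent to $h_K\le h_{K'}+e$ on $\St\times\Delta_d$, where $h_K(s,\lambda)=\max_{u\in K(s)}\lambda^\top u$.

For $j\in\{0,\dots,4\}$, let $\rho^j_p(v)=\rho_p(v)-jc\Var_p(v)$. With $w$ ranging over the selections of $K$, define
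\begin{align*}
 G^j_p(K,\lambda)&=\max_w\sum_i\lambda_i\rho_p^j(w_i),\\
 [\cT^j_PK](s)&=\conv\bigcup_{a,w}\big\{u\in\R_+^d:\ u_i\le g_i(s,a)+\gamma\rho^j_{P_{s,a}}(w_i)\text{ for all }i\big\}.
\end{align*}
For $j=0$ this is the promised-value recursion of \citet{aps} and \citet{chen}. Acting on sets avoids the impossibility result of \citet{zhang}, which concerns operators on $\R^\St$. The penalty will absorb sampling error. Let $K^j_t=(\cT^j_P)^t\{0\}$, where $\{0\}$ is the zero family.

\begin{proposition}\label{prop:op}
Let $K,K'$ be solid families and $e\ge0$.
\begin{enumerate}
\item[(1)] $\cT_P^jK$ is solid, with support function $\max_a\{\lambda^\top g(s,a)+\gamma G^j_{P_{s,a}}(K,\lambda)\}$ for $\lambda\ge0$.
\item[(2)] If $K\preceq K'+e$, then $\cT^j_PK\preceq\cT^j_PK'+\gamma e$.
\item[(3)] $K_t^0(s)$ is the set of $u\ge0$ dominated by the $t$-step robust value vector of some policy at $s$.
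\item[(4)] $K^4_t\subseteq K^2_t\subseteq K^0_t\preceq K^4_t+32\xi$ for all $t$.
\end{enumerate}
\end{proposition}

\subsection{The Algorithm and Its Guarantee}\label{sec:alg}

A selection has $dS$ parameters, but duality reduces the relevant functions to a class with $O(d)$ parameters. For $\omega=(\lambda,y,\nu,z)\in\Delta_d\times[0,H]^{3d}$ and $x\in[0,H]^d$, put
\[
 \Psi^j_\omega(x)=\sum_i\lambda_i\big[\psi_{y_i,\nu_i}(x_i)-jc(x_i-z_i)^2\big],\qquad F^j_{K,\omega}(s)=\max_{x\in K(s)}\Psi^j_\omega(x).
\]
By \eqref{eq:dual} and $\Var_p(v)=\min_z\E_p(v-z)^2$,
\begin{equation}\label{eq:G}
 G^j_p(K,\lambda)=\max_{y,\nu,z}\E_pF^j_{K,(\lambda,y,\nu,z)} .
\end{equation}
We have $|\Psi^j_\omega|\le3LH$, and $\Psi^j_\omega$ is $O(\Phi)$-Lipschitz in each coordinate of $\omega$. So there is a finite net $\Omega$ with $\log|\Omega|=O(d\log(d\Phi))$ such that every $\omega$ has an $\omega'\in\Omega$ with $\|\Psi^j_\omega-\Psi^j_{\omega'}\|_\infty\le\eta$ for all $j$.

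Call $p,p'$ \emph{$(\kappa_0,B)$-close} on a function $f$ if
\[
 |\E_pf-\E_{p'}f|\le2\kappa_0\min\{\sd_pf,\sd_{p'}f\}+4\kappa_0^2B .
\]

\begin{lemma}\label{lem:conf}
Fix a finite class $\mathcal F$ of functions, each with values in an interval of length $B$. Draw $n\ge1+3\kappa_0^{-2}\log(6|\mathcal F|/\delta')$ samples from $p$. Let $\hat p$ be their empirical law, and $\hat s(f)^2$ the unbiased sample variance. The confidence set
\[
 \mathcal C(\mathcal F,\kappa_0,B)=\big\{p':\ |\E_{p'}f-\E_{\hat p}f|\le\kappa_0\hat s(f)+\kappa_0^2B,\ \ \hat s(f)\le\sd_{p'}f+\kappa_0B\ \ \forall f\in\mathcal F\big\}
\]
contains $\hat p$, and contains $p$ with probability at least $1-\delta'$. Any two of its members are $(\kappa_0,B)$-close on every $f\in\mathcal F$.
\end{lemma}

Let $K,R$ be families with $K\subseteq R\preceq K+1$. We think of $R$ as a rough reference for $K$. Since $\psi$ is nondecreasing and $L$-Lipschitz, the differences $F^0_{R,\omega}-F^j_{K,\omega}$ lie in $[0,2L]$. Define
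\[
 \mathcal F(R)=\{F^0_{R,\omega}:\omega\in\Omega\},\qquad \mathcal D(K,R)=\{F^0_{R,\omega}-F^j_{K,\omega}:\omega\in\Omega,\ 0\le j\le4\}.
\]
We say $p,p'$ \emph{agree on $(K,R)$} if they are $(\kappa,6LH)$-close on $\mathcal F(R)$ and $(\kappa\sqrt H,2L)$-close on $\mathcal D(K,R)$. The second condition needs $H$ times fewer samples than the first. The key lemma says that one level of the penalty pays for a change of model.

\begin{lemma}\label{lem:transfer}
There is a universal $C_1$ such that, if $p,p'$ agree on $(K,R)$, then $G^j_p(K,\lambda)\le G^{j-1}_{p'}(K,\lambda)+C_1\eta$ for all $1\le j\le4$ and $\lambda\in\Delta_d$.
\end{lemma}

Let $\iota=\log(C\,SAT|\Omega|^2/\delta)$ for a large constant $C$. A \emph{large batch} has $1+\lceil3\iota/\kappa^2\rceil$ fresh samples per pair $(s,a)$, and a \emph{small batch} has $1+\lceil3\iota/(H\kappa^2)\rceil$.

\medskip\noindent\textbf{Algorithm 1.}
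\begin{enumerate}
\item \emph{Reference.} Draw a large batch, with empirical kernel $\widehat P$. For $t\le T$, let $\widetilde K_t=(\cT^1_{\widehat P})^t\{0\}$ and $R_t(s)=\{u\in[0,H]^d:(u-\frac12)_+\in\widetilde K_t(s)\}$.
\item \emph{Refinement.} Draw a second large batch and set $K_0=\{0\}$. For $t=0,\dots,T-1$, draw a small batch and choose a kernel $P^t$ whose rows lie both in $\mathcal C(\mathcal F(R_t),\kappa,6LH)$ for the second large batch and in $\mathcal C(\mathcal D(K_t,R_t),\kappa\sqrt H,2L)$ for the small batch. Declare failure if there is none. Set $K_{t+1}=\cT^3_{P^t}K_t$.
\item \emph{Policies.} Let $W_t=\{w^\omega:\omega\in\Omega\}$, where $w^\omega(s)$ maximizes $\Psi^2_\omega$ over $K_t(s)$. Draw a third large batch, with empirical kernel $\check P$. A policy carries a promise $u\in K_{t+1}(s)$ at state $s$. It draws $(a,w)$ from a distribution $\alpha\in\Delta(\Ac\times W_t)$ that maximizes
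\[
 \min_i\Big\{\E_\alpha\big[g_i(s,a)+\gamma\rho^1_{\check P_{s,a}}(w_i)\big]-u_i\Big\}.
\]
It plays $a$, and at the next state $s'$ adopts the promise $w(s')\in K_t(s')$. After $T$ steps it plays arbitrarily.
\item \emph{Output} $\widehat K=\sum_s\mu(s)K_T(s)$. For $u=\sum_s\mu(s)u(s)\in\widehat K$, the policy $\pi_u$ starts with the promise $u(s_0)$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:beta} hold, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 1 uses
\[
 O\Big(\frac{m\,SA\,H^3(1+\beta H)}{\varepsilon^2}\,\log^2\frac{2mSAH(1+\beta)}{\varepsilon\delta}\Big)
\]
samples. With probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $V^{\pi_u}(\mu)\ge u-\varepsilon/2$ for every $u\in\widehat K$;
\item[(ii)] for every policy $\pi$ there is $u\in\widehat K$ with $u\ge V^\pi(\mu)-\varepsilon/2$.
\end{enumerate}
On this event, simultaneously for all feasible $\tau$, maximizing $u_0$ over $\{u\in\widehat K:u_i\ge\tau_i-\varepsilon/2\ \forall i\ge1\}$ gives an $\varepsilon$-optimal policy $\pi_u$.
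\end{theorem}

For fixed $m$, the rate has the order of the lower bound of \citet{shi} for unconstrained $\chi^2$-robust MDPs, up to logarithms.

A \emph{fail state} is a state that is absorbing under every allowed kernel and at which every $g_i$ vanishes. \citet{zhang} use one to treat R-contamination. Under the same assumption we can treat total variation.

\begin{corollary}\label{cor:tv}
Suppose there is a fail state, and the uncertainty sets at the other states are total variation balls of radius $\sigma\le1/2$. Then the conclusions of Theorem~\ref{thm:upper} are attained with $\widetilde O(mSA\min\{H,1/\sigma\}^3/\varepsilon^2)$ samples.
\end{corollary}

The factor $m$ in Theorem~\ref{thm:upper} comes from the net $\Omega$, and one might suspect that it is an artifact. This leaves two questions, which we take up in turn.
\begin{itemize}
\item[(Q1)] Is the factor $m$ necessary?
\item[(Q2)] Does the sample complexity keep growing linearly for arbitrarily large $m$?
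\end{itemize}

\section{On the Statistical Price of Robust Constraints}\label{sec:lower}

The answer to (Q1) is yes, up to a factor $m^{o(1)}$.

\begin{theorem}\label{thm:lower}
There are universal constants $C,m_0$ with the following property. Consider $\chi^2$ balls of radius $\beta>0$, and let
\[
 m_0\le m\le\min\{1,\beta\}H/10,\qquad S\ge Cm^2,\qquad A\ge2,\qquad\varepsilon\in(0,1].
\]
There are $g$, $\tau$, $\mu$ and a class of nominal kernels, each making \eqref{eq:drc} feasible, such that the following holds. Suppose a possibly adaptive learner uses at most $N$ samples and, for every kernel in the class, returns with probability at least $2/3$ a policy that violates no constraint by more than $\varepsilon$. Then
\[
 N\ \ge\ m\,e^{-C\sqrt{\log m\,\log\log m}}\cdot\frac{SA\,\beta H^4}{\varepsilon^2}.
\]
\end{theorem}

In this range $H^3(1+\beta H)\le2\beta H^4$, so Theorems~\ref{thm:upper} and~\ref{thm:lower} give the same exponent for each of $m,S,A,\beta,H$ and $\varepsilon$. For $\beta=1$ and $m=\lfloor H/10\rfloor$, constraints raise the exponent of the horizon from $4$ to $5$.

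The proof is in Appendix~\ref{app:lower}. Each constraint corresponds to a position and a bit of a binary word. The agent first commits to a word $z$, which leaves one live constraint at each position. It then plays a bandit. The outcomes of an arm are claims of the form ``$z_j=y$'', whose probabilities carry unknown biases $\pm\theta_j$. The agent pays in every round until it leaves, and it leaves for free by proving a true claim. The adversaries of the live constraints check the proof, one position each. Because bit $j$ can be decoded from many disjoint sets of positions, a false proof is caught by an $m^{-o(1)}$ fraction of them.

The best word encodes the signs of $\theta$, so the value of an arm is governed by the $\ell_1$ norm of a vector of dimension $m^{1-o(1)}$. Estimating that norm is nearly as hard as estimating every coordinate.

The proof uses only the average of the nontrivial constraints. The same bound therefore holds for maximizing that average to accuracy $\varepsilon$, which is one best-response problem. The instances also have feasible policies that are mixtures of two stationary deterministic policies, so the bound holds in the formulation of \citet{zhang} as well.

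\section{DRC-RL with Many Constraints}\label{sec:many}

The answer to (Q2) is no.

\begin{theorem}\label{thm:many}
Let Assumption~\ref{as:beta} hold, and let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For a universal constant $C$, there is a learner that, given a feasible $\tau$, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ from at most
\[
 SA\,\big(2H(1+\beta)/\varepsilon\big)^C\log^C(3mSA/\delta)
\]
samples.
\end{theorem}

The learner solves \eqref{eq:drc} in a candidate model and extracts a certificate of optimality. The certificate involves the kernel only through $O(mT(SA)^T)$ expectations. The learner checks these against the data and corrects the model whenever one is wrong. The proof is in Appendix~\ref{app:many}. This is a statement about samples only, since the certificate has exponential size.

\section{Related Works}

\textbf{Constrained RL.} \citet{vaswani} give minimax rates for one constraint. \citet{hasan} obtain sample bounds that are logarithmic in the number of constraints. The dependence on the number of objectives has also been studied in non-robust multi-objective RL \citep{wu,wang26}. In Theorem~\ref{thm:lower}, the learner has to serve just one trade-off, known in advance.

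\textbf{Distributionally Robust RL.} Robust dynamic programming is developed in \citet{iyengar}. \citet{shi} prove near-matching upper and lower bounds for total variation and $\chi^2$ balls without constraints. The factor $\beta H^4$ in our lower bound comes from the mechanism behind theirs, namely a good transition that the adversary can almost suppress.

\textbf{Related work on DRC-RL.} The problem was formulated by \citet{russel} and \citet{mankowitz}, and primal-dual methods were studied by \citet{wang22} and \citet{zhang}. \citet{kitamura} prove NP-hardness over stationary policies, even for $(s,a)$-rectangular sets. The closest work is \citet{ganguly}, who use the same dynamic adversary and show that Markov policies can be suboptimal. For episodic problems with one constraint they obtain $\widetilde O(SAH^5/\varepsilon^2)$ samples under total variation, $\chi^2$ and KL sets. Their benchmark is the best policy that satisfies the constraint on every trajectory, and they explicitly do not compete with the optimum of \eqref{eq:drc}.

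\textbf{Techniques.} Algorithm 1 adapts variance reduction \citep{sidford} and variance penalization \citep{maurer} to set-valued recursions. Proposition~\ref{prop:op}(4) plays the role of the total variance bound of \citet{azar}. The lower bound uses the lifted parity code \citep{guo} and moment matching for the $\ell_1$ norm \citep{lepski,cai}. A link between local decoding and slow uniform convergence appears in \citet{briet}. Theorem~\ref{thm:many} uses multiplicative-weights model fitting \citep{hardt} and adaptive data analysis \citep{bassily}.

\section{Conclusion}

For $\chi^2$ balls and up to about $\min\{1,\beta\}H$ constraints, DRC-RL is harder to learn than robust RL by a factor of essentially $m$, and a set-valued Bellman method attains this rate. For much larger $m$ the dependence becomes polylogarithmic. We have not determined the sharp rate for $m\gg\min\{1,\beta\}H$, or whether the factor $m^{o(1)}$ in the lower bound can be removed. KL balls, and total variation balls without a fail state, also remain open.

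\appendix

\section{Proofs for Section~\ref{sec:upper}: Learning DRC-RL}\label{app:upper}

Since $\kappa^2H=\eta^2/(1+\beta H)$ and $\eta\le\xi\le1/64$, the parameters satisfy
\begin{equation}\label{eq:par}
 \kappa H\sqrt\beta\le\eta,\qquad\kappa\sqrt{H(1+\beta)}\le\eta,\qquad\kappa^2HL\le\eta,\qquad cH^2\le\xi .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dual}}

We turn any $\ell\in(I')^\St$ into an admissible density in two steps. First, move entries toward $1$ until the mean is $1$: raise the entries below $1$ if the mean is too small, and lower those above $1$ if it is too large. This does not increase $\phi(\ell)$, and it increases $\E_p[\ell v]$ by at most $H(1-\E_p\ell)_+$. Second, let $e=(\E_p\phi(\ell)-1)_+$ and replace $\ell$ by $(\ell+e)/(1+e)$. The result is admissible by convexity, and $\E_p[\ell v]$ increases by at most $He$. This proves the inequality in \eqref{eq:dual}.

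The right side of \eqref{eq:dual} therefore has minimum $\rho'_p(v)$ over $\ell\in(I')^\St$. It also equals $\max_{y,\nu\in[0,H]}\E_p[\ell v+y(1-\ell)+\nu(\phi(\ell)-1)]$. The minimax theorem gives the equality in \eqref{eq:dual}.

Clearly $\rho\le\rho'$. Let $\ell$ attain $\rho_p(v)$, and let $\ell'$ be its coordinatewise projection onto $I'$. Then $\phi(\ell')\le\phi(\ell)$ and $|\ell-\ell'|\le(\ell-L)_++L\mathbf 1\{\phi(\ell)>\Phi\}$. The first term has mean at most $\beta/(L-1)=\eta/H$, or zero if $\beta=0$. The second has mean at most $L/\Phi=\eta/H$. Applying \eqref{eq:dual} to $\ell'$ gives $\rho'_p(v)\le\rho_p(v)+2H\E_p|\ell-\ell'|\le\rho_p(v)+4\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:op}}

(1) Solidity is preserved by unions and convex hulls. If $\rho^j_p(w_i)<0$, we may replace the coordinate $w_i$ by the zero function. Hence the requirement $u\ge0$ does not affect the support function.

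(2) If $w$ is a selection of $K$, then $(w-e)_+$ is a selection of $K'$. The map $x\mapsto(x-e)_+$ lowers $\rho_p$ by at most $e$ and does not increase variance. Now use (1).

(3) Use induction on $t$. By \eqref{eq:rec}, every $(t+1)$-step value vector lies in $[\cT^0_PK^0_t](s)$. Conversely, a point of that set is a convex combination of points associated with pairs $(a,w)$. Draw a pair with these weights, play $a$, and continue from $s'$ with a policy whose values dominate $w(s')$.

(4) The inclusions follow from monotonicity. For the last claim, we first compare variances. Let $v\in[0,H]^\St$, let $Q=p\circ\ell\in\mathcal U(p)$, and put $Z=(v-\E_Qv)^2\le H^2$. By Cauchy--Schwarz,
\[
 \E_pZ-\E_QZ=\E_p[(1-\ell)Z]\le\sqrt{\beta H^2\E_pZ}\le\tfrac12\E_pZ+\tfrac12\beta H^2 .
\]
Hence $\Var_p(v)\le\E_pZ\le2\Var_Q(v)+\beta H^2$.

Let $f_0(x)=x+32cx^2-32\xi$ and $f=(f_0)_+$. On $[0,H]$, the function $f$ is convex, nondecreasing and $2$-Lipschitz, with $x-32\xi\le f(x)\le x$. For $Q\in\mathcal U(p)$,
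\[
 \E_Qf(v)\ge f_0(\E_Qv)+32c\Var_Q(v),\qquad 4c\Var_p(f(v))\le32c\Var_Q(v)+16c\beta H^2 .
\]
Therefore $\rho^4_p(f(v))\ge f_0(\rho_p(v))-16c\beta H^2$. For $g\in[0,1]$ and $x\in[0,H]$, convexity of the square gives $(g+\gamma x)^2\le H+\gamma x^2$. It follows that
\[
 f_0(g+\gamma x)-g-\gamma f_0(x)\le32cH-32\xi/H=-32c\beta H^2 .
\]
Combining the two estimates,
\begin{equation}\label{eq:quad}
 f_0\big(g+\gamma\rho_p(v)\big)\le g+\gamma\rho^4_p(f(v)).
\end{equation}

We show by induction that $u\in K^0_t(s)$ implies $f(u)\in K^4_t(s)$, which proves (4). The case $t=0$ is clear. Since $f$ is convex and $K^4_{t+1}$ is solid, it suffices to treat $u$ with $u_i\le g_i(s,a)+\gamma\rho_{P_{s,a}}(w_i)$ for a selection $w$ of $K^0_t$. Put $w'_i=f(w_i)$ if $f(u_i)>0$, and $w_i'=0$ otherwise. Then $w'$ is a selection of $K^4_t$, and \eqref{eq:quad} gives $f(u_i)\le g_i(s,a)+\gamma\rho^4_{P_{s,a}}(w'_i)$. \qed

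\subsection{Proof of Lemma~\ref{lem:conf}}

By Theorems 4 and 10 of \citet{maurer}, for a fixed $f$ each of the three inequalities
\[
 \pm(\E_pf-\E_{\hat p}f)\le\hat s(f)\sqrt{\frac{2\log(2/\delta'')}n}+\frac{7B\log(2/\delta'')}{3(n-1)},\qquad \hat s(f)\le\sd_pf+B\sqrt{\frac{2\log(1/\delta'')}{n-1}}
\]
fails with probability at most $\delta''$. Taking $\delta''=\delta'/(3|\mathcal F|)$ shows that $p\in\mathcal C$ with probability at least $1-\delta'$. Also $\hat p\in\mathcal C$, because $\hat s(f)\le\sd_{\hat p}f+B/\sqrt{n-1}$. The last claim is the triangle inequality. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

A uniform perturbation of size $O(\eta)$ changes means and standard deviations by $O(\eta)$, and $\kappa\sqrt H\le1$. So the closeness inequalities extend from $\Omega$ to every $\omega$, with an extra additive $O(\eta)$.

\textbf{A saddle point.} Ignore the indices with $\lambda_i=0$. The function
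\[
 \sum_i\lambda_i\big(\E_p[\ell_iw_i]-jc\Var_p(w_i)\big)
\]
is concave in the selection $w$ of $K$ and linear in the admissible densities $\ell_i$. Fix a saddle point $(w,\ell)$. Its value is $G^j_p(K,\lambda)$, and $\E_p[\ell_iw_i]=\rho_p(w_i)$. Let $(y_i,\nu_i)$ attain the maximum in \eqref{eq:dual} for $w_i$. Put $z_i=\E_pw_i$, $\omega=(\lambda,y,\nu,z)$ and $\psi_i=\psi_{y_i,\nu_i}$. Then
\[
 \rho_p(w_i)=\E_p\psi_i(w_i)\le\E_p\big[\ell_iw_i+y_i(1-\ell_i)+\nu_i(\phi(\ell_i)-1)\big]\le\rho_p(w_i).
\]
So for $s$ in the support of $p$, the number $\ell_i(s)$ attains the minimum defining $\psi_i(w_i(s))$. Consequently
\begin{equation}\label{eq:super}
 \psi_i(x)\le\psi_i(w_i(s))+\ell_i(s)(x-w_i(s))\quad\text{for all }x .
\end{equation}
For such $s$, the point $w(s)$ also maximizes $\sum_i\lambda_i[\ell_i(s)x_i-jc(x_i-z_i)^2]$ over $K(s)$. Otherwise changing $w$ at $s$ would improve the saddle function, since $\Var_p(v)\le\E_p(v-z_i)^2$ with equality at $v=w_i$.

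\textbf{Variance bounds.} Put $\bar\ell=\sum_i\lambda_i\ell_i$ and $Y=\sum_i\lambda_i\psi_i(w_i)$. By the maximality just shown, $\sum_i\lambda_i\ell_i(s)(x_i-w_i(s))\le4cH^2\le1$ for $x\in K(s)$. Since $R\preceq K+1$, the same sum is at most $1+\bar\ell(s)$ for $x\in R(s)$. With \eqref{eq:super}, we obtain on the support of $p$
\[
 Y\le F^0_{R,\omega}\le Y+1+\bar\ell,\qquad F^{j-1}_{K,\omega}\ge Y-(j-1)c\sum_i\lambda_i(w_i-z_i)^2\ge Y-1 .
\]
As $\E_p\bar\ell^2\le1+\beta$, it follows that
\[
 \sd_p(F^0_{R,\omega})\le\sd_pY+2\sqrt{1+\beta},\qquad\sd_p(F^0_{R,\omega}-F^{j-1}_{K,\omega})\le3\sqrt{1+\beta}.
\]
Let $x^*$ maximize $\psi_i(x)-x$ on $[0,H]$. By \eqref{eq:super},
\[
 0\le[\psi_i(x^*)-x^*]-[\psi_i(w_i)-w_i]\le H|\ell_i-1| .
\]
Hence $\sd_pY\le\sum_i\lambda_i\sd_p(w_i)+H\sqrt\beta$.

\textbf{Conclusion.} Add the two closeness inequalities. By \eqref{eq:par} and $2\kappa x\le cx^2+\eta$,
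\[
 |\E_pF^{j-1}_{K,\omega}-\E_{p'}F^{j-1}_{K,\omega}|\le2\kappa\sum_i\lambda_i\sd_p(w_i)+O(\eta)\le c\sum_i\lambda_i\Var_p(w_i)+O(\eta).
\]
The lower bound on $F^{j-1}_{K,\omega}$ above gives $\E_pF^{j-1}_{K,\omega}\ge G^j_p(K,\lambda)+c\sum_i\lambda_i\Var_p(w_i)$. By \eqref{eq:G}, $G^{j-1}_{p'}(K,\lambda)\ge\E_{p'}F^{j-1}_{K,\omega}\ge G^j_p(K,\lambda)-O(\eta)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The algorithm draws three large batches and $T$ small ones, which gives the sample bound. Below we invoke Lemma~\ref{lem:conf} $O(SAT|\Omega|)$ times. Each time the class has at most $5|\Omega|$ functions and is determined before the relevant batch is drawn. By the choice of $\iota$, all these events hold with probability at least $1-\delta$. We say that two kernels agree if all their rows do. Let $C_2=C_1+32$, and take $C_0$ so large that $2C_2\xi\le1/2$. Call two families \emph{$e$-near} if each is $\preceq$ the other plus $e$.

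\textbf{Reference.} The families $K^0_t$ and $K^2_t$ are deterministic, so $P$ and $\widehat P$ agree on $(K^0_t,K^0_t)$ and $(K^2_t,K^2_t)$. Lemma~\ref{lem:transfer} and Proposition~\ref{prop:op}(1) give
\[
 K^2_{t+1}\preceq\cT^1_{\widehat P}K^2_t+C_1\eta,\qquad\cT^1_{\widehat P}K^0_t\preceq K^0_{t+1}+C_1\eta .
\]
Since $\eta+\gamma\xi=\xi$, induction with Proposition~\ref{prop:op}(2) yields $K^2_t\preceq\widetilde K_t+C_1\xi$ and $\widetilde K_t\preceq K^0_t+C_1\xi$. By Proposition~\ref{prop:op}(4), $\widetilde K_t$ is $C_2\xi$-near $K^0_t$.

\textbf{Refinement.} We prove by induction that
\begin{equation}\label{eq:inv}
 K^4_t\preceq K_t+C_1\xi,\qquad K_t\preceq K^2_t+C_1\xi .
\end{equation}
This is clear for $t=0$. If it holds for $t$, then $K_t$ is $C_2\xi$-near $K^0_t$, and so $\frac12$-near $\widetilde K_t$. Thus $K_t\subseteq R_t\preceq K_t+1$. The family $R_t$ is fixed before the second large batch, and $K_t$ is fixed before the current small batch. Hence the rows of $P$ lie in both confidence sets. So $P^t$ exists and agrees with $P$ on $(K_t,R_t)$. Lemma~\ref{lem:transfer}, applied in both directions, gives
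\begin{equation}\label{eq:step}
 \cT^4_PK_t\preceq K_{t+1}+C_1\eta,\qquad K_{t+1}\preceq\cT^2_PK_t+C_1\eta .
\end{equation}
Proposition~\ref{prop:op}(2) now yields \eqref{eq:inv} for $t+1$.

In particular $K^0_T\preceq K_T+C_2\xi$. Together with Proposition~\ref{prop:op}(3) and $\gamma^TH\le\xi$, this proves (ii) for large $C_0$.

\textbf{Policies.} For $w\in W_t$, the kernels $P$ and $\check P$ agree on the singleton families $K(s)=R(s)=\{w(s)\}$. Lemma~\ref{lem:transfer} with $\lambda$ a coordinate vector gives
\begin{equation}\label{eq:menu}
 \rho^2_{P_{s,a}}(w_i)-C_1\eta\le\rho^1_{\check P_{s,a}}(w_i)\le\rho_{P_{s,a}}(w_i)+C_1\eta .
\end{equation}
Given $p$ and $\lambda$, let $\omega$ attain \eqref{eq:G} for $G^2_p(K_t,\lambda)$, and let $\omega'\in\Omega$ approximate it. Then
\[
 G^2_p(K_t,\lambda)\le\E_p\Psi^2_\omega(w^{\omega'})+2\eta\le\sum_i\lambda_i\rho^2_p(w_i^{\omega'})+2\eta .
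\]
Combine this with \eqref{eq:step} and \eqref{eq:menu}. For every $u\in K_{t+1}(s)$ and $\lambda\in\Delta_d$,
\[
 \lambda^\top u\le\max_{a\in\Ac,\,w\in W_t}\sum_i\lambda_i\big[g_i(s,a)+\gamma\rho^1_{\check P_{s,a}}(w_i)\big]+(2+2C_1)\eta .
\]
By the minimax theorem and the right half of \eqref{eq:menu}, the distribution $\alpha$ chosen by the policy satisfies
\[
 \E_\alpha\big[g_i(s,a)+\gamma\rho_{P_{s,a}}(w_i)\big]\ge u_i-(2+3C_1)\eta\quad\text{for all }i .
\]
By induction on $t$, the policy earns at least $u_i-(2+3C_1)\xi$ in coordinate $i$ against every adversary, even one that sees the draws of $w$. Undoing the truncation of $I$ costs a further $4\xi$. This proves (i) for large $C_0$. The last assertion follows from (i) and (ii). \qed

\subsection{Proof of Corollary~\ref{cor:tv}}

Every continuation value $v$ is nonnegative and vanishes at the fail state. The worst distribution in the total variation ball therefore moves the top $\sigma$ of the mass to that state. Its expectation is $(1-\sigma)\rho_p(v)$, where $\rho$ has $\phi=0$ and $I=[0,1/(1-\sigma)]$. By \eqref{eq:rec}, all values equal those for this set with discount factor $\gamma(1-\sigma)$. The new horizon is $H'\le\min\{H,1/\sigma\}$, and Assumption~\ref{as:beta} holds with $\beta=\sigma/(1-\sigma)$. Since $\beta H'\le2$, Theorem~\ref{thm:upper} gives the claim. \qed

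\section{Proof for Section~\ref{sec:lower}: The Price of Robust Constraints}\label{app:lower}

Auxiliary notation in this appendix is local, and $m$ is sufficiently large. We use costs $1-g_i$, which the adversary maximizes. Put
\[
 b=\min\{1,\beta\},\qquad p_c=\frac\beta{1+\beta},\qquad p_0=\frac b{1+\beta}=\min\{p_c,1-p_c\}.
\]

\subsection{The code}

Let $r=\lceil\sqrt{\log m/\log\log m}\rceil$, and let $q$ be the largest power of two with $n:=q^r\le m/2$. Let $X=\mathbb F_q^r$. The code consists of the words $z\in\mathbb F_2^X$ that sum to zero on every affine line. It contains the all-ones word, because $q$ is even. Let $k$ be its dimension. Fix a set $J\subseteq X$ of $k$ positions on which codewords take all $2^k$ values.

The parity checks have coefficients in $\{0,1\}$, so their solution space has the same dimension over $\mathbb F_q$ as over $\mathbb F_2$. Over $\mathbb F_q$ it contains all polynomials of total degree at most $q-2$, because $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$. Hence $k\ge\binom{q-2+r}r\ge n/(2^rr!)$. Since $n\ge m/2^{r+1}$,
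\begin{equation}\label{eq:code}
 k\ge m\,e^{-O(\sqrt{\log m\log\log m})},\qquad q=e^{\Theta(\sqrt{\log m\log\log m})}.
\end{equation}

The lines through a point $j$, with $j$ removed, partition $X\setminus\{j\}$ into $(n-1)/(q-1)\ge n/q$ \emph{blocks}. A \emph{witness for $(j,y)$} is a word on $X\setminus\{j\}$ with parity $y$ on every block. We use two facts.
\begin{itemize}
\item A codeword $z$, restricted to $X\setminus\{j\}$, is a witness for $(j,z_j)$.
\item For an arbitrary word $z$, let $y_j(z)$ be a most frequent parity among these blocks. Every witness for $(j,1-y_j(z))$ differs from $z$ in at least $n/(2q)$ positions.
\end{itemize}

\subsection{The instances}

There is one constraint for each $(x,y)\in X\times\{0,1\}$. The reward and the remaining constraints are trivial. Costs are zero and transitions are deterministic unless stated otherwise. Unneeded actions duplicate existing ones. The adversary cannot alter a deterministic transition.

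\textbf{Writing a bit.} To \emph{write position $x$ with penalty $\vartheta$}, the agent chooses a bit $y$ and enters the first state of a two-state checkpoint. From the first state, the nominal kernel \emph{stops} with probability $p_c$, and otherwise moves to the second. From the second, it \emph{continues} with probability $p_c$, and otherwise returns to the first. Stopping leads to an absorbing state that costs $\vartheta$ per step for constraint $(x,1-y)$ only. Continuing leads to the next part of the MDP.

The $\chi^2$ ball allows each exit probability to be anywhere in $[0,\bar p]$, where $\bar p=\min\{1,2p_c\}\ge b$. The adversary can \emph{force} either exit, by giving it probability $\bar p$ and the other probability $0$. Put
\[
 \varrho=\frac{\gamma\bar p}{1-\gamma^2(1-\bar p)},\qquad\zeta=\gamma^2\varrho .
\]
Counting the step in which the bit is chosen, the expected discount is $\gamma\varrho$ for a forced stop and $\zeta$ for a forced continuation. We have $\zeta\ge1-5/(bH)$ and $n\le bH/20$, so $\zeta^n\ge3/4$.

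Suppose that stopping has total cost $U$ and continuing has total cost $W$. If $W\le\varrho U$, the values $(\varrho U,\gamma\varrho U)$ solve the robust Bellman equation of the checkpoint, so a forced stop is optimal. If $U=0$, the values $(\gamma\varrho W,\varrho W)$ solve it, so a forced continuation is optimal.

\textbf{One copy.} A copy has three parts.
\begin{enumerate}
\item \emph{Commitment.} The agent writes all $n$ positions in a fixed order, with penalty $1$. It then reaches the \emph{hub}.
\item \emph{Bandit.} From the hub the agent descends a binary tree with $n^2$ leaves, and then picks one of $A$ actions. These \emph{arms} are grouped into $M=n^2A/2$ pairs. The two arms of a pair have parameters $\theta$ and $-\theta$, for an unknown $\theta\in[-\alpha,\alpha]^J$, where $\alpha\le1/5$ is chosen below. The next state has law
\[
 P_\theta(j,y)=\frac{p_0}k\big(1+(-1)^y\theta_j\big),\qquad P_\theta(\mathsf{win})=p_c-p_0,\qquad P_\theta(\mathsf{retry})=1-p_c-p_0,
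\]
for $j\in J$ and $y\in\{0,1\}$. The state $\mathsf{win}$ is absorbing, and $\mathsf{retry}$ leads to the hub. At $(j,y)$ the agent either returns to the hub or starts a proof.
\item \emph{Proof of $(j,y)$.} The agent writes a witness for $(j,y)$ block by block, with penalty $1/4$, and then moves to $\mathsf{win}$. The state stores the running parity, and the last bit of each block is forced to give parity $y$.
\end{enumerate}
A round from hub to hub takes $D=2\log_2n+2$ steps. Put
\[
 C_\infty=\frac H{32q},\qquad\Lambda=\frac{\gamma^D}{1-\gamma^D}\ge\frac H{2D}.
\]
Each visit to the hub costs $C_\infty(1-\gamma^D)\le D/(32q)\le1$ for all $2n$ constraints. Playing forever thus costs $C_\infty$.

A copy has $O(n^2)$ states. The MDP consists of $\Theta(S/n^2)$ disjoint copies, padded with unreachable states, and $\mu$ is uniform on their initial states. Only the arms have unknown transitions. Write $\|\theta\|=k^{-1}\sum_j|\theta_j|$. For $y\in\{0,1\}^J$, let $G_y=\{\mathsf{win}\}\cup\{(j,y_j):j\in J\}$.

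\begin{lemma}\label{lem:arm}
(a) If $(-1)^{y_j}\theta_j\ge0$ for all $j$, then $Q(G_y)\ge b\|\theta\|/2$ for every $Q\in\mathcal U(P_\theta)$.

(b) Let $p=p(\theta):=\frac b2(\|\theta\|+5\alpha^2)$. For every $y$, the law $Q=pP_\theta(\cdot\mid G_y)+(1-p)P_0(\cdot\mid G_y^c)$ belongs to $\mathcal U(P_\theta)$. Here $P_0$ is the law with $\theta=0$.
\end{lemma}

\begin{proof}
Membership in the ball means $\sum_sQ(s)^2/P_\theta(s)\le1+\beta$. In (a), $P_\theta(G_y^c)=(1-b\|\theta\|)/(1+\beta)$. Cauchy--Schwarz gives $Q(G_y^c)^2\le1-b\|\theta\|$, and the claim follows.

In (b), $P_\theta(G_y)\ge p_c/2$. Using $1/(1-t)\le1+|t|+2t^2$ for $|t|\le1/2$,
\[
 \sum_{s\notin G_y}\frac{P_0(s)^2}{P_\theta(s)}\le\frac{1+b(\|\theta\|+2\alpha^2)}{1+\beta}.
\]
Since $p\le b\alpha$, we obtain
\[
 \frac1{1+\beta}\sum_s\frac{Q(s)^2}{P_\theta(s)}\le\frac{2p^2}\beta+(1-p)^2\big(1+b(\|\theta\|+2\alpha^2)\big)\le1-3b\alpha^2+p^2\Big(1+\frac2\beta\Big)\le1 .\qedhere
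\]
\end{proof}

\subsection{The cost of a policy in one copy}

If $x$ is the $i$-th position of the commitment, put $E_x=\zeta^{i-1}\gamma\varrho H$. Let $\bar E$ be the average of the $E_x$.

\begin{lemma}\label{lem:honest}
Suppose some pair has $b\|\theta\|/2\ge p_1\ge0$. Then there are two stationary deterministic policies whose worst-case costs, for every constraint $(x,y)$, average to at most
\[
 B_x:=\tfrac12E_x+\tfrac12\zeta^nC_\infty(1-\Lambda p_1+\Lambda^2p_1^2).
\]
\end{lemma}

\begin{proof}
Take a codeword $z$ with $(-1)^{z_j}\theta_j\ge0$ for all $j\in J$. The first policy commits to $z$ and always plays the arm $\theta$. It proves $(j,z_j)$ by writing $z$, and returns to the hub from $(j,1-z_j)$.

For constraint $(x,1-z_x)$, the cost after passing the commitment checkpoint of $x$ is at most $C_\infty+H/4\le\varrho H$. Stopping at an earlier checkpoint costs nothing. So the adversary forces continuation up to $x$ and a stop there, at cost $E_x$.

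Constraint $(x,z_x)$ is charged only at the hub. By Lemma~\ref{lem:arm}(a), its worst-case cost $W$ from the hub satisfies $W\le C_\infty(1-\gamma^D)+\gamma^D(1-p_1)W$. Hence $W\le C_\infty/(1+\Lambda p_1)\le C_\infty(1-\Lambda p_1+\Lambda^2p_1^2)$. Its total cost is $\zeta^nW$.

The second policy uses the complementary codeword and the arm $-\theta$. This exchanges the two constraints at each position, so the averages are as claimed.
\end{proof}

\begin{lemma}\label{lem:sound}
Every policy determines weights $w(e)\ge0$ on the pairs $e$ of the copy, with $\sum_ew(e)\le1$, that do not depend on the parameters $\theta_e$ and have the following property. The average of the policy's worst-case costs over the $2n$ constraints is at least
\[
 \tfrac12\bar E+\tfrac12\zeta^nC_\infty\Big(1-\Lambda\sum_ew(e)\,p(\theta_e)\Big).
\]
\end{lemma}

\begin{proof}
Define a \emph{reference adversary}. It forces continuation at every checkpoint. Once the word $z$ is committed, it uses at every arm the law of Lemma~\ref{lem:arm}(b) with $G=G_{y(z)}$. The adversary for constraint $(x,y)$ imitates the reference adversary until the bit $1-y$ is written at position $x$, and then forces a stop. We can thus evaluate all $2n$ adversaries on the reference process.

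At each position $x$, exactly one of the two adversaries stops during the commitment. This contributes $E_x$ to the sum of their costs. The remaining, \emph{live}, constraints are the $(x,z_x)$. They reach the hub at a common time $t_0$, and $\E\gamma^{t_0}=\zeta^n$.

Suppose the agent starts a proof from a state outside $G$. Its witness differs from $z$ in at least $n/(2q)$ positions. At each of them, the live adversary stops and collects $\gamma\varrho H/4$, discounted to the time at which that bit is written. That time precedes the end of the proof in the reference process. So from the start of the proof, the average live constraint has expected cost at least
\[
 \frac1{2q}\,\zeta^{n-1}\gamma\varrho\,\frac H4\ \ge\ C_\infty .
\]
Such a proof is therefore no cheaper than playing forever.

Let $R\ge1$ be the first round whose outcome is in $G$, with $R=\infty$ if there is none. The first $R$ visits to the hub cost $C_\infty(1-\gamma^{DR})$. By the previous paragraph, the average live constraint has total cost at least $C_\infty(\zeta^n-\E\gamma^{t_0+DR})$.

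Now run the policy in an auxiliary process. It equals the reference process, except that every arm draws its outcome from $P_0(\cdot\mid G^c)$. Its expectation $\E^\circ$ does not depend on the parameters. Define
\[
 w(e)=\frac1{\zeta^n\Lambda}\sum_{i\ge1}\E^\circ\big[\gamma^{t_0+Di}\,\mathbf 1\{\text{round $i$ is played and uses pair }e\}\big].
\]
These weights sum to at most $1$. A history with no outcome in $G$ is no more likely in the reference process than in the auxiliary one. After such a history, pair $e$ produces an outcome in $G$ with probability $p(\theta_e)$. Hence $\E\gamma^{t_0+DR}\le\zeta^n\Lambda\sum_ew(e)p(\theta_e)$, which completes the proof.
\end{proof}

\subsection{Two priors that are hard to distinguish}

Let $L=\log_2n$ and $Z\sim\mathrm{Bin}(2L,\frac12)-L$. Let $\nu_0$ and $\nu_1$ be the laws of $Z/L$ given that $Z$ is even and odd, respectively. Let $a_0,a_1$ be their first absolute moments.

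The signed weights $(-1)^i\Pr(Z=i)$ are the $L$-fold convolution of $(-\frac14,\frac12,-\frac14)$. They annihilate polynomials of degree less than $2L$, so $\nu_0$ and $\nu_1$ have equal moments of all these orders. A single convolution maps $|\cdot|$ to $-\frac12\mathbf 1_{\{0\}}$. Therefore
\[
 a_1-a_0=\frac1{L\,4^{L-1}}\binom{2L-2}{L-1}\ge\frac1{2L^2}.
\]
Put $\Delta=(a_1-a_0)/10$. For $i\in\{0,1\}$, let $\Pi_i$ be the law of $\theta$ when the $\theta_j/\alpha$ are i.i.d.\ from $\nu_i$, conditioned on $|\|\theta\|/\alpha-a_i|\le\Delta$.

\begin{lemma}\label{lem:tv}
Let $N_0=\lfloor k/(8p_0\alpha^2)\rfloor$. Draw $\theta\sim\Pi_i$ and then $N_0$ samples from $P_\theta$. The two resulting laws of the samples are within total variation distance $1/20$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, dropping the conditioning changes each law by at most $1/(k\Delta^2)=o(1)$. So consider the product priors. Reveal each sample except for its bit $y$. The law of what is revealed does not depend on $\theta$. Given it, the groups of bits with different indices $j$ are independent.

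Suppose index $j$ occurs $n_j$ times. Relative to uniform bits, its group has density $\E\prod_{t\le n_j}(1+(-1)^{y_t}\theta_j)$. Expand this in the orthonormal parity functions. Between the two priors, the coefficients of degree $i$ are equal for $i<2L$ and differ by at most $2\alpha^i$ otherwise. By Cauchy--Schwarz, the squared total variation distance for this group is at most $\sum_{i\ge2L}\binom{n_j}i\alpha^{2i}$.

We have $\E\binom{n_j}i\le(2p_0N_0/k)^i\le(4\alpha^2)^{-i}$. The expected distance for the group is thus at most $2\cdot4^{-L}=2/n^2$. Summing over $j$ gives at most $2/n=o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
 \alpha=\frac{4\varepsilon}{\zeta^nC_\infty\Lambda b\Delta},\qquad p_1=\frac{b\alpha}2(a_1-\Delta),\qquad\tau_{x,y}=H-B_x .
\]
Here $\Lambda b\alpha=O(q/(H\Delta))$, while $H\ge10m$ and $q/\Delta^2=m^{o(1)}$. Also $\Lambda b\ge5m/D\ge1$. So for large $m$,
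\begin{equation}\label{eq:small}
 \alpha\le\Lambda b\alpha\le\Delta/5 .
\end{equation}
In each copy, choose a \emph{special} pair uniformly and draw its parameter from $\Pi_1$. Draw all other parameters from $\Pi_0$, independently. The class of kernels is the support of this prior. Every kernel in it is feasible by Lemma~\ref{lem:honest}.

\textbf{A good policy finds the special pairs.} For a policy, let $\bar w$ be the weight of the special pair, averaged over the copies. Suppose the policy violates no constraint by more than $\varepsilon$. Average Lemma~\ref{lem:sound} over the copies and compare with the average of the $B_x$. This gives
\[
 \frac{b\alpha}2\big(a_0+\Delta+5\alpha+10\Delta\bar w\big)\ \ge\ p_1-\Lambda p_1^2-\frac{2\varepsilon}{\zeta^nC_\infty\Lambda}\ \ge\ \frac{b\alpha}2(a_1-3\Delta),
\]
where the last step uses \eqref{eq:small}. Since $5\alpha\le\Delta$ and $a_1-a_0=10\Delta$, we get $\bar w\ge1/2$. A learner as in the theorem therefore has $\E\bar w\ge1/3$ under the prior.

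\textbf{Finding them takes many samples.} Let $U$ be the number of copies, and suppose $N\le UMN_0/400$. We may assume that the learner respects its budget and returns a policy on every sequence of answers. At most a $1/20$ fraction of the copies receive more than $MN_0/20$ queries.

Fix a copy. Modify the learner so that it aborts, with all weights zero, just before exceeding $MN_0/20$ queries to this copy. For each pair, draw a sequence of outcomes from $P_\theta$ in advance. A query to either arm uses the next outcome, with the bit flipped for the arm $-\theta$. Let $\Pr_e$ be the law of the run when pair $e$ is special in this copy. Let $\Pr_0$ be its law when all parameters of this copy come from $\Pi_0$.

By Lemma~\ref{lem:tv}, we can couple the two runs so that, with probability at least $19/20$, they coincide as long as $e$ has been queried at most $N_0$ times. Hence
\[
 \E_ew(e)\le\E_0w(e)+\tfrac1{20}+{\Pr}_0(e\text{ is queried more than }N_0\text{ times}).
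\]
In any run, at most $M/20$ pairs of the copy are queried that often. So the average of the right side over $e$ is at most $1/M+1/10$. Averaging over the copies, and adding those that exceeded their budget, gives $\E\bar w\le1/M+3/20<1/3$. This is a contradiction.

Thus $N>UMN_0/400\gtrsim SA\,N_0$. Finally, $\alpha\lesssim\varepsilon qD/(bH^2\Delta)$ and $b^2/p_0=b(1+\beta)\ge\beta$. Therefore
\[
 N_0\gtrsim\frac k{p_0\alpha^2}\gtrsim\frac{k\Delta^2}{q^2D^2}\cdot\frac{\beta H^4}{\varepsilon^2}.
\]
Since $D$ and $1/\Delta$ are polylogarithmic in $m$, the theorem follows from \eqref{eq:code}. \qed

\section{Proof for Section~\ref{sec:many}: DRC-RL with Many Constraints}\label{app:many}

We return to the notation of Section~\ref{sec:upper}, with $I=I'$. We use the following result of \citet[Table~1]{bassily}. Given samples from a distribution on $S$ points, one can estimate the means of $k$ adaptively chosen $[0,1]$-valued functions, all within $\alpha$ with probability $1-\delta'$, using a number of samples polynomial in $1/\alpha$, $\log S$, $\log k$ and $\log(1/\delta')$.

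Fix a candidate kernel $\bar P$ with full support. Put $\bar K_t=(\cT^0_{\bar P})^t\{0\}$ and $\bar K=\sum_s\mu(s)\bar K_T(s)$. Let $\bar u_0$ be the maximum of $u_0$ over $\{u\in\bar K:u_i\ge\tau_i-\varepsilon/2\ \forall i\ge1\}$, or $-1$ if that set is empty. No point of $\bar K$ strictly dominates $\bar u=(\bar u_0,\tau-\varepsilon/2)$. By separation, there is $\lambda^*\in\Delta_d$ with
\begin{equation}\label{eq:sep}
 \max_{u\in\bar K}\lambda^{*\top}u\le\lambda^{*\top}\bar u .
\end{equation}
A \emph{test} is a pair $(s,a)$ together with a function of the next state. It \emph{passes} if the means of that function under $P_{s,a}$ and $\bar P_{s,a}$ differ by at most $\eta$.

\textbf{Tests for optimality.} Start from the nodes $(T,s,\lambda^*)$, $s\in\St$. At a node $(t+1,s,\lambda)$ and for each action $a$, the minimax theorem gives densities $\ell_i$, admissible for $\bar P_{s,a}$, with
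\[
 G^0_{\bar P_{s,a}}(\bar K_t,\lambda)=\E_{\bar P_{s,a}}f,\qquad f(s')=h_{\bar K_t}\big(s',\lambda\circ\ell(s')\big).
\]
Include the tests $f$, $H\ell_i$ and $H\phi(\ell_i)$ at $(s,a)$. With $\bar\ell=\sum_i\lambda_i\ell_i$, create a child $(t,s',\lambda\circ\ell(s')/\bar\ell(s'))$ whenever $\bar\ell(s')>0$.

Suppose these tests pass. We claim that $h_{K^0_t}(s,\lambda)\le h_{\bar K_t}(s,\lambda)+4\xi$ at every node $(t,s,\lambda)$. This is clear for $t=0$. For the inductive step, the inequality in \eqref{eq:dual} gives
\begin{align*}
 G^0_{P_{s,a}}(K^0_t,\lambda)&\le\E_{s'\sim P_{s,a}}h_{K^0_t}\big(s',\lambda\circ\ell(s')\big)+2\eta\\
 &\le\E_{P_{s,a}}[f+4\xi\bar\ell]+2\eta\ \le\ G^0_{\bar P_{s,a}}(\bar K_t,\lambda)+4\xi+4\eta .
\end{align*}
Since $\gamma(\xi+\eta)\le\xi$, the claim follows from Proposition~\ref{prop:op}(1).

By \eqref{eq:sep} and Proposition~\ref{prop:op}(3), every policy then satisfies $\lambda^{*\top}V^\pi(\mu)\le\lambda^{*\top}\bar u+5\xi$. For a feasible policy this implies
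\[
 \lambda_0^*\big(V^\pi_0(\mu)-\bar u_0\big)+(1-\lambda^*_0)\,\varepsilon/2\le5\xi<\varepsilon/2 .
\]
Hence $\mathrm{OPT}\le\bar u_0+\varepsilon/2$. In particular $\bar u_0\ne-1$.

\textbf{Tests for the policy.} If $\bar u_0\ne-1$, Proposition~\ref{prop:op}(3) gives a policy $\bar\pi$ whose $T$-step values under $\bar P$ dominate $\bar u$. Take any history within the first $T$ steps, ending in $s$, any action $a$ and any index $i$. Let $v$ be the remaining value of $\bar\pi$ in coordinate $i$ under $\bar P$, as a function of the next state. Include the test $\psi_{y,\nu}(v)$, where $(y,\nu)$ attains \eqref{eq:dual} for $\bar P_{s,a}$.

If this test passes, then $\rho_{P_{s,a}}(v)\ge\rho_{\bar P_{s,a}}(v)-\eta$. If all of them pass, \eqref{eq:rec} gives $V^{\bar\pi}(\mu)\ge\bar u-\xi$ under $P$. Undoing the truncation of $I$ costs a further $4\xi$. So $\bar\pi$ is $\varepsilon$-optimal whenever all tests of both kinds pass.

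\textbf{Finding a model that passes.} A candidate has $O(dT(SA)^T)$ tests, each with values in an interval of length $B=4H\Phi$. Rescale them to $[0,1]$, and put $\alpha=\eta/(4B)$. For each pair $(s,a)$, run the estimator of \citet{bassily} on its own samples, with accuracy $\alpha$ and $\delta'=\delta/(SA)$. Condition on all estimates being accurate.

Start with $\bar P$ uniform and estimate all its tests. If every estimate is within $3\alpha$ of the mean under $\bar P$, then all tests pass, and we return $\bar\pi$. Otherwise we have a rescaled test $f$ whose two means differ by at least $2\alpha$, with known sign. Replacing $f$ by $1-f$ if needed, assume that its mean under $P_{s,a}$ is the larger. Update $\bar P_{s,a}\propto\bar P_{s,a}e^{\alpha f}$ and repeat.

By Hoeffding's lemma, the update lowers $\mathrm{KL}(P_{s,a}\|\bar P_{s,a})$ by at least $2\alpha^2-\alpha^2/8\ge\alpha^2$. Each such divergence starts at no more than $\log S$, so there are at most $SA\log(S)/\alpha^2$ updates. The total number $k$ of estimates thus satisfies $\log k=O(T\log(2SA)+\log(d/\alpha))$. Both $T$ and $1/\alpha$ are polynomial in $H$, $1+\beta$ and $1/\varepsilon$. This proves Theorem~\ref{thm:many}. \qed

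\end{document}
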